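# Approximation Schemes for Multi-Module Capacitated Lot-Sizing with a Fixed Number of Echelons, and its Generalization to Networks of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lot-sizing in a serial supply chain in which every echelon is replenished by its own modules (machines or vehicles). The number of modules is part of the input, their capacities are arbitrary, quantities are integers, and costs need only be nonnegative and nondecreasing. The problem is NP-hard, and the classical approximation schemes for lot-sizing handle only one inventory. We address the following question: *Can a plan that respects every capacity and meets every demand be found in polynomial time with cost within a factor $1+\epsilon$ of the optimum?* We show that it can, for every fixed number of echelons. The same holds for every single-commodity flow problem with nonnegative nondecreasing arc costs on a network of bounded pathwidth. The exponent of the running time is linear in $1/\epsilon$. This order is best possible for two echelons under the Exponential Time Hypothesis, and two echelons admit no fully polynomial scheme unless P = NP. We also give a fully polynomial scheme for any number of echelons when only production is capacitated, demand occurs at the last echelon, and transportation and holding costs are concave.

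**Keywords:** multi-module capacitated lot-sizing; multi-echelon lot-sizing; fixed-charge network flow; pathwidth; approximation schemes.

## 1 Introduction

A manufacturer usually chooses among machines of different sizes and then ships through a fleet of unequal vehicles. Kulkarni and Bansal (2023) model the first decision as the multi-module capacitated lot-sizing problem (MCLS, or MCLS-S with subcontracting). For $T$ periods, $n$ modules with time-invariant capacities, and concave costs, they solve it in $O(T^{2n+3})$ time. They also solve a two-echelon version (2E-MCLS) in $O(T^{4n+4})$ time.

These results leave out two features of the motivating applications. The running times are polynomial only for fixed $n$, and transportation in 2E-MCLS is uncapacitated, so machines and vehicles never appear in the same model. Exact algorithms cannot be expected to remove the first restriction, because even one period contains a knapsack problem. In this paper we remove both restrictions at an arbitrarily small loss in cost.

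### 1.1 ME-MCLS: Problem Definition, Motivation, and Applications

Consider periods $t\in\{1,\dots,T\}$, echelons $e\in\{1,\dots,L\}$, and modules $i\in\{1,\dots,n\}$ at each echelon. The multi-echelon MCLS (ME-MCLS) is:

$$\text{Minimize}\quad \sum_{t,e}\Big(\sum_i\big(p_t^{e,i}(x_t^{e,i})+q_t^{e,i}y_t^{e,i}\big)+g_t^e(z_t^e)+h_t^e(s_t^e)\Big) \tag{1a}$$

$$\text{s.t.}\quad s_{t-1}^e+\sum_i x_t^{e,i}+z_t^e=d_t^e+\sum_i x_t^{e+1,i}+s_t^e\quad\text{for all } t,e, \tag{1b}$$

$$x_t^{e,i}\le C_t^{e,i}y_t^{e,i},\quad y_t^{e,i}\in\{0,1\},\quad x_t^{e,i},z_t^e,s_t^e\in\mathbb Z_+\quad\text{for all } t,e,i, \tag{1c}$$

where $s_0^e=s_T^e=0$ and $x_t^{L+1,i}=0$. Variable $x_t^{e,i}$ is the amount that module $i$ produces (if $e=1$) or carries from echelon $e-1$ to echelon $e$. The setup variable is $y_t^{e,i}$, the subcontracted amount is $z_t^e$, and the inventory is $s_t^e$.

Demands $d$, capacities $C$, and setup costs $q$ are nonnegative integers. The functions $p$, $g$, and $h$ are nondecreasing, vanish at zero, take values in $\mathbb Z_+\cup\{\infty\}$, and can be evaluated in polynomial time. An infinite value expresses a storage limit or the absence of subcontracting. With concave costs, integrality of the quantities is no restriction, because extreme flows are integral. We write $|I|$ for the input length, including the length of the largest finite cost value.

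A polynomial time approximation scheme (PTAS) returns a feasible plan of cost at most $(1+\epsilon)\mathrm{OPT}$ in polynomial time for every fixed $\epsilon>0$. It is fully polynomial (an FPTAS) if the time is also polynomial in $1/\epsilon$.

For $L=1$, an FPTAS is obtained by storing, for each budget, the largest inventory that the budget can buy. With two inventories there is no largest one, and a budget may buy exponentially many incomparable pairs. Rounding these pairs can make a plan infeasible, and a shortage of one unit can be arbitrarily expensive to repair. This raises our question: *Does ME-MCLS have a PTAS for fixed $L\ge2$?*

**Applications of ME-MCLS.** The model describes a plant, a warehouse, and a retailer connected by heterogeneous fleets, with storage limits and demand at each location. The modules of the first echelon can also be competing suppliers with limited capacity and quantity-dependent prices.

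### 1.2 A Generalization of ME-MCLS

The *monotone cost flow problem* (MCF) is defined on a directed graph with $m$ arcs and no loops or isolated nodes. Each node $\nu$ has an integer supply $b_\nu$, with $\sum_\nu b_\nu=0$. Let $U=\sum_\nu\max\{b_\nu,0\}$. Each arc $a$ has a nondecreasing cost $c_a:\{0,\dots,U\}\to\mathbb Z_+\cup\{\infty\}$ with $c_a(0)=0$, which can be evaluated in polynomial time. We seek an integer flow $f$ with net outflow $b_\nu$ at each node that minimizes $\sum_a c_a(f_a)$.

Given an ordering $a_1,\dots,a_m$ of the arcs, let $Z_j$ be the set of nodes incident both to one of $a_1,\dots,a_j$ and to one of $a_{j+1},\dots,a_m$. The *width* of the ordering is $w=\max_j|Z_j|$. A path decomposition of width $w-1$ gives an ordering of width at most $w$: sort the arcs by the first bag that contains both ends. For fixed $w$, such a decomposition can be found in polynomial time if one exists (Bodlaender 1996).

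To write ME-MCLS as an MCF, create a node $(e,t)$ for each constraint (1b), and one further node that supplies the total demand. Each module becomes an arc whose cost is $p(x)+q$ for $0<x\le C$ and infinite above $C$. Inventories and subcontracted amounts also become arcs.

More generally, take $L$ facilities with one node per period, and allow any arcs between nodes at most $\Theta\geq 1$ periods apart. Order the arcs by the latest period among their ends. While the arcs of period $t$ are being listed, $Z_j$ contains only the supply node and nodes of periods $t-\Theta,\dots,t$. Hence

$$w\le L(\Theta+1)+1. \tag{2}$$

For fixed $L$ and $\Theta$, bounded width therefore covers ME-MCLS and the following models.

**(A) General supply networks.** These may include distribution, transshipment, bounded lead times, and backlogging. A customer who accepts late deliveries is a facility whose arcs point one period backward.

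**(B) A fixed number of items sharing the modules.** Each item has its own setup and holding costs, and uses one unit of capacity per unit produced. The plant and the items are the facilities.

**(C) Integer numbers of modules.** If $y\in\mathbb Z_+$ in (1c), the arc cost is $p(x)+q\lceil x/C\rceil$, which is again nondecreasing.

### 1.3 Contributions of This Paper

(i) We give a PTAS for MCF on networks of bounded pathwidth (Theorem 2), and hence for ME-MCLS with fixed $L$. No capacity or demand is violated. To our knowledge, no PTAS was known even for two echelons with arbitrary capacities.

(ii) The scheme rests on a structural result (Theorem 1). After increasing its budget by a factor $1+\epsilon$, any plan has a certificate of feasibility whose entries come from a computable list of polynomial size.

(iii) The exponent of the running time is $O(1/\epsilon)$ for fixed width. For $L=2$, the Exponential Time Hypothesis (ETH) excludes exponent $o(1/\epsilon)$, and there is no FPTAS unless P = NP (Theorem 3).

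(iv) If only production is capacitated, demand occurs only at the last echelon, and transportation and holding costs are concave, we give an FPTAS with both $n$ and $L$ in the input (Theorem 4).

| Problem | Result | Contributors |
|---|---|---|
| MCLS-S, fixed $n$ | Exact, $O(T^{2n+3})$ | Kulkarni and Bansal (2023) |
| 2E-MCLS, fixed $n$ | Exact, $O(T^{4n+4})$ | Kulkarni and Bansal (2023) |
| One echelon, arbitrary capacities | FPTAS | van Hoesel and Wagelmans (2001); Chubanov et al. (2006) |
| ME-MCLS, any $n$, fixed $L$ | PTAS | This paper |
| MCF, bounded pathwidth | PTAS | This paper |
| ME-MCLS, any $n$, $L=2$ | No FPTAS unless P = NP | This paper |
| Setting of (iv), any $n$ and $L$ | FPTAS | This paper |

Table 1: Exact algorithms and approximation schemes for ME-MCLS and related problems

**Remark 1.** The PTAS is a complexity result. The constant in its exponent is doubly exponential in $w$, and we report no computational experiments.

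**Organization of the rest of the paper.** Section 2 reviews related work. Section 3 presents the PTAS, Section 4 the lower bounds, and Section 5 the FPTAS. Section 6 concludes. The structural result is proved in Appendix A.

## 2 Literature Review

**Single-Echelon Problems.** Florian and Klein (1971) solved the constant-capacity problem with concave costs, and Florian et al. (1980) proved that arbitrary capacities make it NP-hard. Koca et al. (2014) treated piecewise concave production costs with a fixed number of breakpoints. Papadopoulos (2026) recently reduced the exponent for that problem. For arbitrary capacities, van Hoesel and Wagelmans (2001) gave an FPTAS, and Chubanov et al. (2006) gave one for monotone costs. We use the cost scaling and the budget-indexed recursions of this line of work. The general framework of Halman et al. (2014) likewise concerns a one-dimensional state.

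**Multi-Echelon Problems.** Zangwill (1969) solved the uncapacitated serial problem. Van Hoesel et al. (2005) and Hwang et al. (2013) added a constant production capacity. Ahmed et al. (2016) identified polynomial and NP-hard cases of concave cost flows on grids. All of these exact algorithms need concave costs and a bounded number of distinct capacities.

**Fixed-Charge Flows.** On general directed networks, no polylogarithmic approximation factor is possible unless NP has quasi-polynomial algorithms (Even et al. 2005, Chakrabarty et al. 2015). Two-terminal series-parallel networks admit an FPTAS (Krumke et al. 1999, Carr et al. 2000). The network of a two-echelon problem is not series-parallel. Lampis (2014) rounds dynamic programming tables for graph problems of bounded width, but for capacitated problems obtains bicriteria guarantees.

**Techniques.** Our proof selects the cheapest of many disjoint bands of breadth-first levels, as in Baker (1994). Its inductions on the width were suggested by the factorization forests of Simon (1990), although that theorem is not used. Section 5 combines budget indexing with the send-and-split method of Erickson et al. (1987). The lower bounds resemble those for two-dimensional knapsack (Kulik and Shachnai 2010), and use the list-splitting argument familiar from $k$-SUM (Pătraşcu and Williams 2010).

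## 3 Approximation Scheme for ME-MCLS and MCF

Fix $w$, and assume that $1/\epsilon$ is a positive integer. The algorithm, denoted by DP-MCF, has two phases:

(I) Convert the instance into the problem of spending a budget to lengthen the shortest path of a narrow layered graph (Section 3.1).

(II) Solve that problem approximately between every pair of states, from short spans to long ones. The values found for short spans determine the search space for longer spans (Sections 3.2 and 3.3).

### 3.1 Allocations and the cut graph

Let $\Gamma$ be the least integer for which some flow satisfies $c_a(f_a)\le\Gamma$ on every arc. Binary search and maximum flow computations find $\Gamma$ or detect infeasibility. We have $\Gamma\le\mathrm{OPT}\le m\Gamma$. If $\Gamma=0$, we are done. Otherwise, set

$$\delta=\epsilon\Gamma/m,\qquad K=m^2/\epsilon+m,\qquad \kappa_a(\theta)=\max\{x\le U: c_a(x)\le\theta\delta\}.$$

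Thus $\kappa_a(\theta)$ is the capacity bought on arc $a$ with $\theta$ units of budget. It is found by binary search.

**Definition 1 (Allocation).** An allocation is a vector $\beta\in\{0,\dots,K\}^m$. Its budget is $|\beta|=\sum_j\beta_j$, and $\beta[i,j]=\beta_{i+1}+\dots+\beta_j$. It is *feasible* if a flow exists with $f_{a_j}\le\kappa_{a_j}(\beta_j)$ for all $j$.

Such a flow can be taken integral, and it costs at most $\delta|\beta|$. Conversely, rounding up the arc costs of an optimal flow to multiples of $\delta$ gives a feasible allocation $\beta^*$ with

$$|\beta^*|\le \mathrm{OPT}/\delta+m\le K,\qquad \delta|\beta^*|\le(1+\epsilon)\mathrm{OPT}. \tag{3}$$

**Definition 2 (Cut Graph).** The cut graph has layers $V_0,\dots,V_m$. The *states* of $V_j$ are the subsets of $Z_j$. Let $\bar Z_j$ consist of $Z_{j-1}$ and the two ends of $a_j$. Each $Y\subseteq\bar Z_j$ defines a *link of stage $j$* from $Y\cap Z_{j-1}$ to $Y\cap Z_j$. With budget $\theta$, its length is

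$$\kappa_{a_j}(\theta)\cdot\mathbf 1[a_j\text{ leaves }Y]-\sum_{\nu\in Y\setminus Z_{j-1}}b_\nu .$$

Parallel links are merged by taking the minimum length. We write $\ell_{uv}(\theta)$ for the length of link $(u,v)$. We write $\mathrm{dist}_\beta$ for the shortest path distance when each stage $j$ has budget $\beta_j$.

**Proposition 1.** *An allocation $\beta$ is feasible if and only if the distance from the single state of $V_0$ to the single state of $V_m$ is nonnegative.*

*Proof.* A node belongs to $\bar Z_j$ for a consecutive range of indices $j$, and consecutive links of a path agree on $Z_j$. Before merging, paths from $V_0$ to $V_m$ therefore correspond to node sets $S$. The length of the path is the capacity leaving $S$ minus $\sum_{\nu\in S}b_\nu$. By the theorem of Gale (1957), a flow exists if and only if this quantity is nonnegative for every $S$. □

From now on we use only three properties. Each layer has at most $Q=2^w$ states. Link lengths are integers of absolute value at most $M=2U$. Link lengths are nondecreasing in the budget.

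### 3.2 References and candidate labels

States $u\in V_i$ and $v\in V_j$ with $i<j$ form a *connected pair* of *span* $j-i$ if there is a directed path from $u$ to $v$.

**Definition 3 (Reference).** For a connected pair $(u,v)$ and $B\in\{0,\dots,K\}$, a reference is an allocation $\bar\beta$ such that

$$|\bar\beta|\le(1+\epsilon)B\quad\text{and}\quad \mathrm{dist}_{\bar\beta}(u,v)\ge\max\{\mathrm{dist}_\beta(u,v):|\beta|\le B\}.$$

Once a reference has been chosen, we write $\omega(u,v,B)=\mathrm{dist}_{\bar\beta}(u,v)$.

Fix a connected pair $(o,o')$ of span $m'$, and suppose that references have been chosen for all pairs of smaller span. Discard the states that lie on no path from $o$ to $o'$. This changes no distance between the remaining states. Renumber the layers so that $V_0=\{o\}$ and $V_{m'}=\{o'\}$, and restrict allocations to these $m'$ stages.

**Definition 4 (Candidate Labels).** Let $\Omega$ contain all link lengths $\ell_{uv}(\theta)$ and all values $\omega(u,v,B)$ for pairs of span less than $m'$. Let

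$$k=4Q^4\,12^Q\,Q!/\epsilon .$$

The set $\Lambda$ consists of the numbers $\Sigma+\mu\gamma$, where $\Sigma$ is a sum of at most $k$ elements of $\Omega\cup(-\Omega)$ (repetition allowed), $\mu$ is an integer with $|\mu|\le2m(k+1)$, and $\gamma\in\{1,2,4,\dots\}$ with $\gamma\le2M$.

**Definition 5 (Certificate).** A certificate for an allocation $\beta$ assigns a label $\pi(v)$ to each state, such that $\pi(o)=0$ and $\pi(v)\le\pi(u)+\ell_{uv}(\beta_j)$ for every link $(u,v)$ of every stage $j$.

A certificate proves that $\mathrm{dist}_\beta(o,o')\ge\pi(o')$.

**Theorem 1.** *For every allocation $\beta$ with $|\beta|\le K$, there is an allocation $\beta'$ with $|\beta'|\le(1+\epsilon)|\beta|$ and a certificate $\pi$ for $\beta'$ such that all labels lie in $\Lambda$ and $\pi(o')\ge\mathrm{dist}_\beta(o,o')$.*

*Proof.* See Appendix A. □

The idea is as follows. A label needs to be known only up to the slack of the shortest path through its state. On an interval of stages, either a reference improves little on $\beta$ or it improves a lot. In the first case, the reference's value describes the change of the label across the interval. In the second case, buying the reference creates slack. A label with no short description therefore comes with many opportunities to buy slack, and we take the cheapest. The difficulty is that slack is needed at many different magnitudes. We show that each purchase can be charged to states that are never charged again.

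### 3.3 Computing the references

For $\pi\in\Lambda^{V_j}$, let $F_j(\pi)$ be the least budget on stages $1,\dots,j$ that admits a certificate on layers $0,\dots,j$ with labels in $\Lambda$ and with labels $\pi$ on $V_j$. Then $F_0(0)=0$, all other values of $F_0$ are infinite, and

$$F_j(\pi)=\min\Big\{F_{j-1}(\pi')+\theta:\ \pi'\in\Lambda^{V_{j-1}},\ \theta\in\{0,\dots,K\},\ \pi(v)\le\pi'(u)+\ell_{uv}(\theta)\text{ for all links }(u,v)\text{ of stage }j\Big\}. \tag{4}$$

For each $B\le K$, choose the largest $\xi\in\Lambda$ with $F_{m'}(\xi)\le(1+\epsilon)B$, and recover the corresponding allocation. Apply Theorem 1 to an allocation of budget at most $B$ that maximizes the distance from $o$ to $o'$. It shows that $\xi$ exists and is at least this maximum. The recovered allocation is therefore a reference for $(o,o',B)$.

The guarantee in Definition 3 is the same for every span, so errors do not accumulate. For $m'=1$, no earlier references are needed.

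### 3.4 Overall solution and complexity analysis

After processing all connected pairs, DP-MCF considers the pair formed by the first and last states of the whole cut graph. It takes the least $B$ whose reference has nonnegative distance, and returns an integer flow within the capacities of that reference.

**Theorem 2.** *For every $w$ there is a constant $\eta$ with the following property. Given an MCF instance, an arc ordering of width at most $w$, and $\epsilon\in(0,1]$, one can find a flow of cost at most $(1+\epsilon)\mathrm{OPT}$, or detect infeasibility, in $(2m/\epsilon)^{\eta/\epsilon}\,|I|^{\eta}$ time.*

*Proof.* By Proposition 1 and Definition 3, the selected $B$ is at most $|\beta^*|$ and its reference is feasible. By (3), the returned flow costs at most $\delta(1+\epsilon)|\beta^*|\le(1+\epsilon)^2\mathrm{OPT}$. Running the algorithm with $1/\lceil3/\epsilon\rceil$ in place of $\epsilon$ gives the stated factor.

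We have $|\Omega|\le2Q^2m^2(K+1)$ and

$$|\Lambda|\le(2|\Omega|+1)^k\,\big(4m(k+1)+1\big)\,\big(1+\log_2 2M\big).$$

There are at most $Q^2m^2$ connected pairs. For each, recursion (4) takes $O(Q^2mK|\Lambda|^{2Q})$ operations on numbers of absolute value $O(kmM)$. For fixed $w$, $Q$ is constant, $K=O(m^2/\epsilon)$, and $k=O(1/\epsilon)$. The bound follows. □

Together with (2), this answers the question of Section 1.1.

**Corollary 1.** *ME-MCLS has a PTAS for every fixed $L$, with $n$ and $T$ in the input. So do models (A)–(C) of Section 1.2 when the number of facilities and the lead times are bounded.*

## 4 Lower Bounds for Two Echelons

**Theorem 3.** *Consider ME-MCLS with $L=2$, time-invariant capacities, no subcontracting, demand only at the second echelon, zero variable production and transportation costs, and linear holding costs.*

*(a) There is no FPTAS unless P = NP.*

*(b) Under ETH, there is no approximation scheme with running time $\varphi(\epsilon)|I|^{o(1/\epsilon)}$, for any function $\varphi$.*

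*Proof.* We start from an integer $S\ge1$ and nonempty lists $A_1,\dots,A_J\subseteq\{0,\dots,S\}$. The question is whether one can choose $a_j\in A_j$ with $\sum_ja_j=S$. Let $W=8JS$.

The horizon consists of an opening period, blocks $1,\dots,J$, and a closing period. Block $j$ has one period for each $a\in A_j$, in increasing order of $a$. The data are as follows.

- A machine and a vehicle, both of capacity $S$, have zero setup cost in the opening period.
- For the period of each element $a$, a machine of capacity $W+a$ and a vehicle of capacity $W-a$ each have setup cost $W$ in that period.
- A vehicle of capacity $2S$ has zero setup cost in the closing period.
- Every other setup costs $3JW$. One extra machine with only such setups makes the numbers of machines and vehicles equal.
- Demand is $W$ in the last period of each block and $2S$ in the closing period.
- Holding costs one per unit at both echelons at the end of each block, and nothing otherwise.

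Suppose that $\sum_ja_j=S$. Use at full capacity the three free setups and the two modules of each chosen $a_j$. Let $\Sigma_j=a_1+\dots+a_j$. After block $j$, the two inventories are $2\Sigma_j$ and $S-\Sigma_j\geq 0$. The closing vehicle carries the remaining $2S$ units. The cost is at most $2JW+2JS=(2J+\tfrac14)W$.

Conversely, consider a plan of cost less than $(2J+\tfrac12)W$. It uses no setup of cost $3JW$. The blocks have total demand $JW$, which exceeds $S+(J-1)(W+S)$. Hence the blocks contain at least $J$ machine runs and at least $J$ vehicle trips. By the cost bound they contain exactly $J$ of each, and the holding cost is less than $W/2$.

The total inventory at the start of every block is therefore less than $W$. It follows that each block has exactly one run and one trip, and that the trip is not earlier than the run. Let them correspond to elements $a_j\le a_j'$ of $A_j$. Total production must cover total demand, and deliveries up to the end of block $J$ must cover the demand of the blocks:

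$$S+JW+\sum_ja_j\ge JW+2S,\qquad S+JW-\sum_ja_j'\ge JW.$$

Thus $S\le\sum_ja_j\le\sum_ja_j'\le S$, and the answer is yes.

For $\epsilon=1/(10J)$ we have $(1+\epsilon)(2J+\tfrac14)<2J+\tfrac12$. A $(1+\epsilon)$-approximation therefore decides the question. Lists of the form $\{0,a\}$ encode Subset Sum, which proves (a).

Under ETH, there is $c>0$ such that Subset Sum with $N$ numbers of $O(N)$ bits cannot be solved in $O(2^{cN})$ time. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the standard reduction from 3-SAT. Split the numbers into $J$ nearly equal groups, and let $A_j$ contain the subset sums of group $j$ that are at most $S$. For constant $J$, the lot-sizing instance has size $2^{2N/J}N^{O(1)}$. For a sufficiently large constant $J$, a scheme as in (b) would solve it in $O(2^{cN})$ time, a contradiction. □

## 5 Fully Polynomial Scheme for Uncapacitated Transportation

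Let ME-MCLS-U denote the special case of ME-MCLS in which:

- each echelon $e\ge2$ is replenished by one uncapacitated module;
- the costs of these modules, including setups, and all holding costs are finite and concave;
- demand occurs only at echelon $L$, and subcontracting only at echelon 1.

Production costs remain arbitrary nondecreasing functions, and we treat subcontracting as one more machine. This case contains MCLS-S and 2E-MCLS with nondecreasing costs.

### 5.1 Recursive equations

The nodes $(e,t)$, with the transportation and inventory arcs, form a planar grid. Attach a *supply terminal* to $(1,t)$ for each machine, and a *demand terminal* to $(L,t)$, all in the outer face. Number the $N$ terminals in their order around that face: supply terminals by increasing $t$, then demand terminals by decreasing $t$. Define $\delta$, $K$, and $\kappa$ as in Section 3.1, identifying each supply terminal with its production arc.

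We generate tuples $(\nu,D,B,y)$, where $\nu$ is a grid node, $D$ is an interval of terminals, and $B\le K$. The tuple asserts that, with budget $B$, the terminals of $D$ can leave a net amount of at least $y$ at $\nu$. The amount may be negative. The rules are:

1. **Start.** A supply terminal $i$ at $\nu$ gives $(\nu,\{i\},B,\kappa_i(B))$. A terminal $i$ at $\nu$ with demand $d$ gives $(\nu,\{i\},0,-d)$.
2. **Merge.** If interval $D_2$ immediately follows $D_1$, then $(\nu,D_1,B_1,y_1)$ and $(\nu,D_2,B_2,y_2)$ give $(\nu,D_1\cup D_2,B_1+B_2,y_1+y_2)$.
3. **Move.** Let grid arc $a$ join $\nu'$ and $\nu$, and let $\theta\in\{0,\dots,K\}$. Set $[y^-,y^+]=[0,\kappa_a(\theta)]$ if $a$ points to $\nu$, and $[y^-,y^+]=[-\kappa_a(\theta),0]$ otherwise. If $y\ge y^-$, then $(\nu',D,B,y)$ gives $(\nu,D,B+\theta,\min\{y,y^+\})$.

The rules are monotone in $y$, so we keep only the largest $y$ for each $(\nu,D,B)$. We apply all rules for $2N+LT$ rounds. We then select a tuple of least budget in which $D$ contains every terminal and $y\ge0$.

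### 5.2 Overall solution and complexity analysis

**Theorem 4.** *ME-MCLS-U has an FPTAS, with $L$, $n$, and $T$ all part of the input.*

*Proof.* Extend each grid arc cost as a constant beyond $U$. These costs are concave and vanish at zero, so they are subadditive.

With each tuple we store an integer flow of cost at most $\delta B$ that produces only at terminals of $D$. After the demands of $D$ are deducted, this flow leaves an excess of at least $y$ at $\nu$ and a nonnegative excess elsewhere. Rule 1 starts this invariant. Rule 2 preserves it by adding the two flows, which use disjoint production arcs. Rule 3 preserves it by transferring the signed amount $\min\{y,y^+\}$ from $\nu'$ to $\nu$. For the selected tuple, every excess is nonnegative. Cancelling the surplus along flow paths gives a feasible plan of cost at most $\delta B$.

Now fix the production quantities of an optimal plan. What remains is an uncapacitated concave cost flow problem on an acyclic grid. It has an integral optimum whose support is a forest. Extend this forest to a spanning tree of the grid, rooted at the node of terminal 1.

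A rooted subtree and its complement are disjoint and connected. By planarity, their terminals do not interleave around the outer face. The terminals of each subtree therefore form an interval. At each node, its own terminals and the nonempty intervals of its children can be merged from left to right, and the result moved to its parent.

Give each arc its cost in this optimal plan, rounded up to units of $\delta$. By induction from the leaves, the tuple of each subtree has $y$ at least the net amount that leaves the subtree in the plan. At the root we obtain $y\ge0$ with $B\le\mathrm{OPT}/\delta+m\le K$, after at most $2N+LT$ rule applications. The returned plan thus costs at most $\mathrm{OPT}+\epsilon\Gamma\le(1+\epsilon)\mathrm{OPT}$.

There are $O(LTN^2K)$ table entries and $2N+LT$ rounds, and all stored numbers have polynomial length. The running time is polynomial in $|I|$ and $1/\epsilon$. □

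## 6 Conclusion

With nonnegative nondecreasing costs, multi-module lot-sizing has a PTAS for every fixed number of echelons, whatever the number and capacities of the machines and vehicles. Under ETH, the order $1/\epsilon$ of the exponent cannot be improved, even for two echelons. When only production is capacitated, demand is at the last echelon, and the remaining costs are concave, there is an FPTAS for any number of echelons.

Our charging argument uses the linear order of the stages, and we do not obtain a PTAS for bounded treewidth. That extension, and a better dependence of the exponent on the width, are natural next questions.

## Appendix

## A Proof of Theorem 1

We use the restricted graph of Section 3.2, in which every state lies on a path from $o$ to $o'$. For a path $P$, let $P_t$ be its state in layer $t$. An interval $[i,j]$ contains the layers $i,\dots,j$ and the stages $i+1,\dots,j$. The allocation $\beta'$ is needed only for the analysis, so its construction need not be efficient.

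### A.1 Blocking a band of levels

Let a finite set $S_t$ of integers be given for each $t$ in an interval. We use the following terms.

- A *walk* is a sequence $\lambda_t\in S_t$, defined on a subinterval, whose consecutive terms differ by at most one.
- A *band* is a set of consecutive integers.
- A *crossing* of a band is a walk that stays in the band, starts at one of its ends, and finishes at the other.
- An interval $[t_1,t_2]$ within the domain of a walk *blocks* the walk if $|\lambda_{t_1}-\lambda_{t_2}|\ge2$.

**Lemma 1.** *Let $D$ be a band of $2^{p+1}-1$ integers with $|S_t\cap D|\le p$ for all $t$. There is a family of intervals such that:*

*(a) every crossing of $D$ is blocked by a member;*

*(b) $S_t\cap D\ne\emptyset$ for every layer $t$ of every member;*

*(c) every stage lies in at most $2^p-1$ members.*

*Proof.* We use induction on $p$. For $p=0$ there is no crossing, and the empty family suffices.

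For $p\ge1$, delete the middle element of $D$ to obtain bands $D'$ and $D''$ of $2^p-1$ integers each. Call $t$ *full for $D'$* if $|S_t\cap D'|=p$. In that case $S_t\cap D\subseteq D'$. Define *full for $D''$* in the same way. No layer is full for both.

Apply the induction hypothesis to $D'$ on each maximal interval that has no layer full for $D'$. Do the same for $D''$. In addition, list all full layers in order. Whenever two consecutive entries $t_1<t_2$ are full for different bands, add $[t_1,t_2]$, provided that it satisfies (b). Then (b) holds, and each stage lies in at most $2(2^{p-1}-1)+1=2^p-1$ members.

A crossing of $D$ contains a crossing of $D'$ and a crossing of $D''$. If one of these meets no layer that is full for its own band, it is blocked by induction. Otherwise, the domain of the crossing of $D$ contains full layers of both kinds. It then contains consecutive entries $t_1<t_2$ of different kinds. The crossing stays in $D$, so $[t_1,t_2]$ satisfies (b) and was added. The crossing is in $D'$ at one of $t_1,t_2$ and in $D''$ at the other, so it is blocked. □

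### A.2 Choosing the intervals on which references are bought

Assign a nonnegative integer $r(u,v)$ to each link, and a nonnegative integer $R(u,v)$ to each connected pair of span less than $m'$.

For an integer $\sigma\ge0$, let $\mathcal G_\sigma$ be the undirected graph on the states whose edges are the links with $r\le\sigma$ and the pairs with $R\le\sigma$. The *level* $\lambda_\sigma(v)$ is the least number of edges on a path from $o$ to $v$ in $\mathcal G_\sigma$.

Let $\mathcal I$ be a family of intervals $[i,j]\ne[0,m']$ with $i<j$. A path $P$ from $o$ to $o'$ is *$\sigma$-tight* if all its links have $r\le\sigma$ and $R(P_i,P_j)\le\sigma$ for all $[i,j]\in\mathcal I$.

**Lemma 2.** *For every $r$, $R$, and allocation $\beta$, there is a family $\mathcal I$ with*

$$\sum_{[i,j]\in\mathcal I}\beta[i,j]\le\frac{\epsilon|\beta|}{2Q^2}$$

*such that, for every $\sigma\ge0$, every state on a $\sigma$-tight path has $\lambda_\sigma(v)\le k$.*

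*Proof.* Let $H=Q^42^{Q+1}/\epsilon$ and $\Delta=(2^{Q+1}-1)H$. Start with $\mathcal I=\emptyset$. Let $\sigma$ decrease to zero from the largest value of $r$ and $R$. Larger values of $\sigma$ give the same graph and the same tight paths as this one.

At any moment, call a path *live* if it is $\sigma$-tight for the current $\sigma$ and $\mathcal I$. States and links on live paths are also called live. Since $\sigma$ only decreases and $\mathcal I$ only grows, nothing that ceases to be live becomes live again. Live links are edges of $\mathcal G_\sigma$. Hence live states have finite level, and the level changes by at most one along a live link.

A *piece on $[i,j]$*, where $i\le j$, is a connected component of the undirected graph of live states and live links within layers $i,\dots,j$. A live path that meets a piece stays in it throughout $[i,j]$. In particular, a piece has a state in each of these layers. The *size* of a piece is its largest number of states in one layer.

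A piece on $[i,j]$ is a *tube* if there are $\Delta$ consecutive integers that lie strictly above all its levels in one of the layers $i,j$ and strictly below all its levels in the other. For each $\sigma$, we remove tubes by Step 1 until none is left. We then decrease $\sigma$.

*Step 1: Removing a tube.* Let $X$ be a tube on $[i,j]$, and let $S_t=\lambda_\sigma(X\cap V_t)$ for $i\le t\le j$. Split the $\Delta$ separating integers into $H$ disjoint bands of $2^{Q+1}-1$ integers each. Apply Lemma 1 with $p=Q$ to each band.

Each $S_t$ meets at most $Q$ bands. By (b) and (c), each stage lies in at most $Q2^Q$ members of the $H$ families together. One family therefore has total budget at most

$$Q2^Q\,\beta[i,j]/H .$$

Add this family to $\mathcal I$. By (b), its members do not contain layer $i$, so none of them equals $[0,m']$.

Let $P$ be a path that was live and meets $X$. Its levels on $[i,j]$ form a walk that contains a crossing of the chosen band. Hence $|\lambda_\sigma(P_{t_1})-\lambda_\sigma(P_{t_2})|\ge2$ for some newly added interval $[t_1,t_2]$. These two states are not adjacent in $\mathcal G_\sigma$, so $R(P_{t_1},P_{t_2})>\sigma$. Thus $P$ is no longer live, and neither is any state of $X$.

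For each stage $t$ of $[i,j]$, charge $Q2^Q\beta_t/H$ to one state of $X\cap V_t$. This pays for the added family. Each state is charged at most once over all values of $\sigma$, and each layer has at most $Q$ states. The procedure therefore terminates, and the total budget of $\mathcal I$ is at most

$$Q^22^Q|\beta|/H=\epsilon|\beta|/(2Q^2).$$

*Step 2: Without tubes, all live states have small level.* Define $N_0=0$ and

$$N_p=2p(N_{p-1}+1)+\Delta-1 .$$

We claim that, when there is no tube, a piece of size at most $p$ uses at most $N_p$ distinct levels. We use induction on $p$. No piece has size zero.

Let $X$ be a piece on $[i,j]$ of size at most $p$, and let $\rho=p(N_{p-1}+1)$. We first show that, for each $t\in[i,j]$, the levels of $X\cap V_t$ lie within $\rho$ consecutive integers.

Choose an inclusion-minimal interval $E\subseteq[i,j]$ that contains $t$ and on which the restriction of $X$ is connected. If $E=[t,t]$, then $X\cap V_t$ is one state, and the assertion holds. Otherwise, delete an end layer of $E$ other than $t$. On the remaining interval, $X$ splits into at least two pieces, by minimality. Each of these pieces meets every remaining layer. So there are at most $p$ of them, and each has size at most $p-1$. Together they use at most $pN_{p-1}$ levels, and the deleted layer adds at most $p$ more. Since $X$ is connected on $E$, its levels on $E$ are consecutive integers. This proves the assertion.

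Now let $\phi(t)$ be the lowest level in $X\cap V_t$. Suppose that $\phi(t')-\phi(t)\ge\rho+\Delta$ for two layers $t$ and $t'$. Then the $\Delta$ integers starting at $\phi(t)+\rho$ separate the levels of $X$ in these two layers. Any component of $X$ on the interval between them would be a tube. Hence the values of $\phi$ differ by at most $\rho+\Delta-1$, and $X$ uses at most $2\rho+\Delta-1=N_p$ levels. This proves the claim.

The recurrence gives $N_p+1\le3^p\,p!\,\Delta$, so $N_Q\le4Q^412^QQ!/\epsilon=k$. If any path is live, all live states form one piece on $[0,m']$. This piece contains $o$, and its levels are consecutive integers starting at zero. Every live state therefore has level at most $k$.

Finally, a path that is $\sigma$-tight for the final family $\mathcal I$ was live when the procedure finished with $\sigma$. The lemma follows. □

### A.3 Constructing the allocation and its certificate

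*The allocation.* Let $\alpha(v)=\mathrm{dist}_\beta(o,v)$. For a link $(u,v)$ of stage $j$, define

$$r(u,v)=\ell_{uv}(\beta_j)+\alpha(u)-\alpha(v).$$

For a connected pair $u\in V_i$, $v\in V_j$ of span less than $m'$, define

$$R(u,v)=\omega(u,v,\beta[i,j])+\alpha(u)-\alpha(v).$$

The reference exists because $\beta[i,j]\le|\beta|\le K$. The triangle inequality gives $r\ge0$. It also gives $R\ge0$, since Definition 3 implies $\omega(u,v,\beta[i,j])\ge\mathrm{dist}_\beta(u,v)$.

Take $\mathcal I$ from Lemma 2. Let $\beta'$ be the componentwise maximum of $\beta$ and the references for $(u,v,\beta[i,j])$, over all $[i,j]\in\mathcal I$ and all connected pairs in $V_i\times V_j$. Each interval contributes at most $Q^2$ references, each of budget at most $2\beta[i,j]$. Therefore

$$|\beta'|\le|\beta|+2Q^2\sum_{[i,j]\in\mathcal I}\beta[i,j]\le(1+\epsilon)|\beta| .$$

*Short descriptions of the distances.* Define the reduced lengths

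$$r'(u,v)=\ell_{uv}(\beta'_j)+\alpha(u)-\alpha(v)\ \ge\ r(u,v)\ \ge\ 0 .$$

Let $P$ be a path from $o$ to $o'$, and let $r'(P)$ be its total reduced length. Every link of $P$ has $r\le r'(P)$. For $[i,j]\in\mathcal I$, the allocation $\beta'$ dominates the reference of $(P_i,P_j)$. The part of $P$ on $[i,j]$ therefore has reduced length at least $R(P_i,P_j)$, and so $R(P_i,P_j)\le r'(P)$. Thus $P$ is $r'(P)$-tight.

Let $\tau^-(v)$ and $\tau^+(v)$ be the reduced distances from $o$ to $v$ and from $v$ to $o'$. Their sum $\tau(v)$ is the least value of $r'(P)$ over paths through $v$. It satisfies $0\le\tau(v)\le2mM$.

By Lemma 2, $v$ is joined to $o$ by at most $k$ edges of $\mathcal G_{\tau(v)}$. Along each of these edges, the change in $\alpha$ is within $\tau(v)$ of an element of $\Omega\cup(-\Omega)$. Since $\alpha(o)=0$, there is a sum $\Sigma(v)$ of at most $k$ such elements with

$$|\alpha(v)-\Sigma(v)|\le k\,\tau(v). \tag{5}$$

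*The certificate.* Let $\gamma(v)$ be the largest power of two that is at most $\max\{1,\tau(v)/m\}$. Then

$$\gamma(v)\le2M,\qquad \gamma(v)-1\le\tau(v)/m,\qquad \gamma(v)>\tau(v)/(2m).$$

Set $\pi(o)=0$ and proceed layer by layer. For $v\in V_j$, let $\pi(v)$ be the largest number of the form $\Sigma(v)+\mu(v)\gamma(v)$, with $\mu(v)$ an integer, that does not exceed

$$\min_{\text{links }(u,v)}\big\{\pi(u)+\ell_{uv}(\beta_j')\big\}.$$

By construction, $\pi$ is a certificate for $\beta'$. Hence

$$\pi(v)\le\mathrm{dist}_{\beta'}(o,v)=\alpha(v)+\tau^-(v). \tag{6}$$

All quantities are integers, so the rounding at $v$ loses at most $\gamma(v)-1\le\tau(v)/m$. Following the minimizing links backward from $v$ gives a path $P'$ from $o$ to $v$ with

$$\pi(v)\ge\alpha(v)+r'(P')-\frac1m\sum_{u\in P',\,u\ne o}\tau(u).$$

Extending $P'$ by a shortest path to $o'$ shows that $\tau(u)\le r'(P')+\tau^+(v)$ for every $u\in P'$. The sum has at most $m$ terms, so

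$$\pi(v)\ge\alpha(v)-\tau^+(v). \tag{7}$$

By (6) and (7), $|\pi(v)-\alpha(v)|\le\tau(v)$. With (5), this gives $|\mu(v)|\gamma(v)\le(k+1)\tau(v)$, and hence $|\mu(v)|\le2m(k+1)$. Every label therefore lies in $\Lambda$.

Finally, $\tau^+(o')=0$, so (7) gives $\pi(o')\ge\alpha(o')=\mathrm{dist}_\beta(o,o')$. This completes the proof of Theorem 1. □
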